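# On the Decoder Memory Required by Self-Adaptive Perception Loss in Sequential Lossy Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential lossy compression of first-order Markov sources under mean squared error (MSE) and the self-adaptive perception loss function (PLF-SA) of Salehkalaibar et al., when the decoder has a finite buffer. With unlimited memory, any code can be given zero PLF-SA at the same rate and at most twice the distortion. We determine the worst-case price of this guarantee when the decoder is granted only $B$ extra frames of memory. For $B>1$, the rate must grow by a factor of exactly $B/(B-1)$, and sending occasional lossless frames attains this factor. For $B\le 1$, no constant factor suffices. For $B<1$, nothing better than a random guess can be guaranteed. At unchanged rate, the worst-case excess distortion is asymptotic to $1/B$ times the distortion of a random guess. On the sources that give our lower bounds, the losses based on the joint distribution and on framewise marginals can both be made zero with almost no memory and almost no distortion.

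## 1 Introduction

Realism in lossy compression is commonly measured by a divergence between the laws of the source and of the reconstruction. Blau and Michaeli (2019) studied the resulting rate-distortion-perception (RDP) tradeoff. They showed that sampling from the posterior gives perfect realism at no more than twice the MSE.

For video, one must decide which laws to compare. Salehkalaibar et al. (2023) analyzed a perception loss function (PLF) based on framewise marginal distributions (PLF-FMD) and one based on the joint distribution (PLF-JD). The factor-of-two bound holds for the former. It fails for the latter, because the decoder is committed to its early mistakes. They called this *error permanence*, and Freirich et al. (2023) found a similar effect in causal filtering.

To avoid error permanence, Salehkalaibar et al. (2025) introduced PLF-SA. It asks that the current reconstruction relate to the earlier reconstructions as the true frame does. For first-order Markov sources, they characterized the achievable rates $R$ up to an additive $\log(R+1)+5$ bits. Stavrou and He (2026) studied a conditional variant with the same zero-loss condition. They reduced the overhead for the sum rate and solved the scalar Gauss-Markov case. See Chen and Khisti (2026) for a survey.

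In these coding theorems the decoder keeps every message it has received. A video decoder keeps a few frames. Since the source is first-order Markov, one might hope that the theorems can be strengthened to such decoders. We determine how far this is possible. Our findings are as follows.

- *Exact Price of a Finite Buffer:* With $B>1$ extra frames of memory, the factor-of-two bound holds for PLF-SA at $B/(B-1)$ times the rate. At any smaller multiple of the rate, it fails with any constant in place of two. At unchanged rate, the worst-case excess distortion lies between $(1+\sqrt B)^{-2}$ and $1/B$ times the distortion of a random guess.

- *Threshold at One Frame:* For $B=1$, no constant multiple of the rate restores the bound. For $B<1$ and any constant multiple of the rate, there are sources on which almost every frame must be reconstructed incorrectly.

- *Separation from PLF-JD and PLF-FMD:* On the same sources, both older criteria are met exactly at the original rate, with arbitrarily small distortion and a vanishing fraction of a frame of memory.

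Finite-memory receivers are classical in real-time coding without a perception constraint. Our upper bound uses the encoder reduction of Witsenhausen (1979), and periodic resetting appears in Wood et al. (2017). The memory needed to predict or to generate a process, with no encoder present, is studied by Ruebeck et al. (2017) and Feng and Meng (2026). Our lower bound borrows an idea from proofs of retrievability (Juels and Kaliski, 2007; Shacham and Waters, 2008): a device that can answer fresh challenges about a file must be storing the file. We show that PLF-SA forces a decoder to pose such challenges to itself.

## 2 System Model

Logarithms are binary, $x_+=\max(x,0)$, and $X^j=(X_1,\dots,X_j)$. The source $X_1,\dots,X_T\in\mathbb R^d$ is a first-order Markov chain, not necessarily time-homogeneous. It is an *$n$-bit source* if each frame takes at most $2^n$ values. Let $\sigma_j^2=\mathbb E\|X_j-\mathbb EX_j\|^2$. The encoder and decoder share a key $K$ that is independent of the source. Any private randomness of the decoder is included in $K$.

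**Definition 2.1 (Code with an $m$-bit buffer).** At step $j$, the encoder draws a binary string $M_j$ from a conditional law given $(X^j,M^{j-1},K)$. The decoder computes
$$(\hat X_j,S_j)=g_j(S_{j-1},M_j,K),\qquad \hat X_j\in\mathbb R^d,\quad S_j\in\{0,1\}^m,$$
where $S_0$ is fixed. The message $M_j$ lies in a prefix-free set determined by $(j,S_{j-1},K)$. The rates and distortions are
$$R_j=\mathbb E[\ell(M_j)],\qquad D_j=\mathbb E\|X_j-\hat X_j\|^2,$$
where $\ell$ denotes length. Their averages over $j$ are $\bar R$ and $\bar D$.

Only the buffer is limited. The key, the encoder's memory and all computation are free. A decoder that holds $B$ reference frames of $n$ bits each is a special case with $m=Bn$.

Following Salehkalaibar et al. (2025), the self-adaptive loss at step $j$ is the squared Wasserstein-2 distance
$$\phi_j=W_2^2\big(P_{\hat X^{j-1}X_j},\,P_{\hat X^{j-1}\hat X_j}\big).$$
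A code is *0-PLF-SA* if $\phi_j=0$ for all $j$. It is *0-PLF-JD* if $P_{\hat X^T}=P_{X^T}$, and *0-PLF-FMD* if $P_{\hat X_j}=P_{X_j}$ for all $j$.

The *random guess* sends nothing and outputs independent samples from $P_{X_1},\dots,P_{X_T}$. It is 0-PLF-SA, needs no buffer, and has distortions $2\sigma_j^2$. We measure excess distortion in this unit.

## 3 Rate-Buffer Tradeoff

We start from an arbitrary code, designed with no perception constraint, and ask what it costs to obtain a 0-PLF-SA code of comparable distortion.

**Definition 3.1 (Distortion floor).** Let $B\ge0$ and $\lambda>0$. A number $\Delta\ge0$ is *attainable* if there is $\alpha>0$ with the following property. Take any first-order Markov $n$-bit source with $\log(2nT)\le\alpha n$, and any code for it with buffer $m_0$, rates $R_j$ and distortions $D_j$. Then there is a 0-PLF-SA code with
$$m'\le m_0+Bn,\qquad R'_j\le\lambda R_j,\qquad D'_j\le 2D_j+\Delta\cdot 2\sigma_j^2\qquad(1\le j\le T).$$
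The *distortion floor* $\Delta(B,\lambda)$ is the infimum of the attainable numbers.

The condition on $\log(2nT)$ says that a counter is small compared with a frame. The random guess shows that $\Delta(B,\lambda)\le1$. For PLF-FMD, the analogous floor is zero already at $B=0$ and $\lambda=1$, since the decoder can sample from the law of $X_j$ given $(S_{j-1},M_j,K)$. Our main result describes the floor for PLF-SA.

**Theorem 3.2.**

1. *$\Delta(B,\lambda)=0$ if and only if $B>1$ and $\lambda\ge B/(B-1)$.*
2. *If $B<1$, then $\Delta(B,\lambda)=1$ for every $\lambda$.*
3. *If $B\ge1$, then $\;\dfrac1{(1+\sqrt B)^2}\le\Delta(B,1)\le\dfrac1B$.*

*These statements remain true if $2D_j$ in Definition 3.1 is replaced by any larger constant multiple of $D_j$, or if only the average rate and distortion are constrained.*

*Proof.* The theorem follows from Theorems 3.3 and 4.2 below. See Appendix C. ∎

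The upper bounds come from the following non-asymptotic statement.

**Theorem 3.3.** *Consider a first-order Markov $n$-bit source and a code with buffer $m_0$, rates $R_j$ and distortions $D_j$. For every integer $c\ge1$ and every $p\in[0,1]$, there is a 0-PLF-SA code with*
$$m'\le m_0+n+c+\lceil\log(c(T+1))\rceil,$$
$$R_j'\le p\Big(1+\frac nc\Big)R_j,\qquad D'_j\le 2pD_j+2(1-p)\sigma_j^2 .$$

*Proof.* See Appendix A. ∎

The encoder sends a lossless frame after every $c$ bits of ordinary messages. The decoder stores the last such frame and the messages that followed it, and samples from the posterior. A buffer of $B$ frames allows $c\approx(B-1)n$, which gives the factor $B/(B-1)$. The next section shows that no method has a better worst-case factor.

## 4 Distortion Analysis for Tagged Markov Sources

Each frame of our source has a prominent *content* and a faint *texture*. The texture consists of a long random seed and of short hashes, called tags, of recent data. The seed selects the hash function.

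Fix an integer $U\ge1$, a real $\theta>0$ and $\epsilon\in(0,1]$. For a large integer $k$, put
$$L_0=k^{2U+2},\qquad b=kL_0,\qquad R=kb,\qquad s=L_0R=b^2,$$
$$L=\lceil\theta L_0\rceil,\qquad N=L_0+L,\qquad T=L_0+UL .$$
Choose matrices $H_q\in\mathbb F_2^{b\times R}$, indexed by $q\in\mathbb F_2^s$, such that
$$\dim\big(\ker H_{q_1}\cap\dots\cap\ker H_{q_{2k}}\big)<3b\quad\text{for all distinct }q_1,\dots,q_{2k}.\tag{1}$$
They exist by Lemma B.1. The source is built as follows.

- *Scenes.* The $T$ frames are divided into $U$ consecutive scenes. The first has $N$ frames and each of the others has $L$.
- *Contents and seeds.* Frame $j$ has a content $A_j\in\mathbb F_2^R$, and scene $u$ has a seed $Q_u\in\mathbb F_2^s$. All are independent and uniform. We view a seed as $L_0$ *chunks* of $R$ bits.
- *Items.* Scene $u$ has $N$ items $Z_{u,1},\dots,Z_{u,N}\in\mathbb F_2^R$. For $u=1$ they are the contents of the scene. For $u\ge2$ they are the $L_0$ chunks of the previous seed $Q_{u-1}$, followed by the $L$ contents of the scene.
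- *Tags.* Frame $j$ in scene $u$ has tags $C_{j,i}=H_{Q_u}Z_{u,i}$ for $1\le i\le N$, except that $C_{j,i}=0$ when item $i$ is the content of a frame later than $j$.

The texture of frame $j$ is $(Q_u,C_{j,1},\dots,C_{j,N})$. We represent a frame with content $a$ and texture $v$ by the point $(e_a/\sqrt2,\ \sqrt{\epsilon/2}\,e_v)$, where $e_a$ and $e_v$ are standard basis vectors. Let $\mathcal Y$ be the set of all such points. On $\mathcal Y$,
$$\|x-x'\|^2=\mathbb 1\{a\ne a'\}+\epsilon\,\mathbb 1\{v\ne v'\}.\tag{2}$$
In particular $2\sigma_j^2\le1+\epsilon$.

The frame $X_j$ is a function of $X_{j-1}$, the fresh content $A_j$ and, at the start of a scene, the fresh seed. Hence this is a first-order Markov $n$-bit source with
$$n=R+s+Nb=s\,(1+O(1/k)).\tag{3}$$

### 4.1 Achievable Reconstructions

**Proposition 4.1.** *For the tagged source, rates $R_j=R$ and distortions $D_j\le\epsilon$ are achieved by*

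1. *a 0-PLF-FMD code with no buffer;*
2. *a 0-PLF-JD code with a buffer of $Nb=O(n/k)$ bits;*
3. *a 0-PLF-SA code that stores all messages.*

*Proof.* Send $M_j=A_j$ and output the correct content, so that $D_j\le\epsilon$ by (2). It remains to choose the texture.

For (1), draw it from its conditional law given $A_j$.

For (2), read independent uniform seeds $Q'_1,\dots,Q'_U$ from the key, and run the source recursion with these seeds and the true contents. The output has the law of the source, and only the tags need to be stored.

For (3), draw the texture afresh from its conditional law given $A^j$. Then $X_j$ and $\hat X_j$ have the same law given $(A^j,\hat X^{j-1})$. ∎

The 0-PLF-JD decoder can also do without a persistent key. It then draws its seeds privately and keeps its previous output as a single reference frame.

### 4.2 Lower Bound for PLF-SA

**Theorem 4.2.** *Fix $U$, $\theta$ and $B\ge0$ with $\kappa:=1+\theta-B>0$. There is a constant $\gamma=\gamma(U,\theta,B)$ such that the following holds for all large $k$, all $\epsilon\in(0,1]$ and all $\lambda\ge0$. Every code for the tagged source with*
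$$m\le Bn,\qquad \bar R\le\lambda R,\qquad \phi_j\le\epsilon/T^3\quad(1\le j\le T)$$
*satisfies*
$$\bar D\ \ge\ \frac{\kappa}{\kappa+U}\Big(1+\frac{U}{1+U\theta}-\lambda\Big)-\frac{\gamma(1+\lambda)}k .\tag{4}$$
*If $B<1$ and $U=1$, it also satisfies*
$$\bar D\ \ge\ 1-\frac{B}{1+\theta}-\frac{\gamma(1+\lambda)}k .\tag{5}$$

*Proof.* See Appendix B. ∎

The mechanism is as follows. A PLF-JD decoder may invent one seed and keep it. A PLF-SA decoder may repeat an earlier seed only as often as that seed is the true one. So it must either display the true seed or keep inventing new ones. Each new seed must come with tags that agree with the items already displayed correctly. By (1), a few such tags nearly determine an item. A decoder that keeps inventing seeds must therefore be storing the items.

The items of the first scene do not fit in the buffer. To display that scene correctly, the code must transmit and display its true seed. That seed then becomes part of the displayed items of the second scene, which again do not fit, and so on. We call this *rate permanence*. One accurate scene commits the code to sending faint texture in every later scene, until it gives up a substantial number of frames.

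Table 1 illustrates the separation.

**Table 1.** Distortion on tagged sources, in the limit of large $k$ and small $\epsilon$. A random guess has distortion $1$.

| Buffer | Rate | Source | 0-PLF-FMD | 0-PLF-JD | 0-PLF-SA |
|---|---|---|---|---|---|
| $0.99n$ | $\lambda R$, any fixed $\lambda\ge1$ | $U=1,\ \theta=98$ | $0$ | $0$ | $\ge0.99$ |
| $n$ | $R$ | $U=1,\ \theta=1$ | $0$ | $0$ | $\ge1/4$ |
| $4n$ | $R$ | $U=1,\ \theta=5$ | $0$ | $0$ | $\ge1/9$ |

*Comparison with the unlimited-memory region.* By Proposition 4.1, rate $R$, distortion $\epsilon$ and zero loss lie in the RDP region of Salehkalaibar et al. (2025). Since $R\to\infty$ with $k$, their inner bound $R+\log(R+1)+5$ cannot be extended to decoders that hold any fixed number of frames. Neither can any bound of the form $R+o(R)$. Theorem 4.2 also applies to the conditional Wasserstein loss of Stavrou and He (2026), which is at least $\phi_j$.

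*Long videos.* The bounds (4) and (5) persist for any number of concatenated independent copies of the source, with $T$ still denoting the length of one copy. To see this, restrict a code to one copy and add all earlier frames and messages to the key. Dropping the earlier reconstructions does not increase $W_2$, so Theorem 4.2 applies to that copy. Both bounds are affine in $\lambda$ and can be averaged over the copies.

## 5 Conclusions

PLF-SA satisfies the factor-of-two bound that PLF-JD lacks, but it relies on decoder memory to do so. With $B$ extra frames of memory, the worst-case rate factor is exactly $B/(B-1)$ for $B>1$ and is unbounded for $B\le1$. On the extremal sources, PLF-JD has no such cost.

These are worst-case results. The tagged source is artificial and not stationary, and we make no claim about natural video or Gauss-Markov sources. We have determined exactly where the floor $\Delta(B,\lambda)$ vanishes, its value for $B<1$, and its asymptotics at $\lambda=1$. Its exact positive values for $B\ge1$ remain open.

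## A Achievable Scheme

We prove Theorem 3.3, first for $p=1$.

*Reduction of the Encoder:*

This step follows Witsenhausen (1979). Let $\mu_j$ be the conditional law of $M_j$ given $(X_j,S_{j-1},K)$ in the original code. Keep the decoder, and let the encoder draw $M_j$ from $\mu_j$ with fresh randomness.

We claim that the law of $(X_j,S_{j-1},M_j,K)$ is unchanged for every $j$. This is clear for $j=1$. If it holds for $j$, then the law of $(X_j,S_j,K)$ is unchanged. In both systems, $X_{j+1}$ is independent of $(S_j,K)$ given $X_j$, by the Markov property. So the law of $(X_{j+1},S_j,K)$ is unchanged, and applying $\mu_{j+1}$ completes the induction. All $R_j$ and $D_j$ are therefore preserved.

*Rate Constraint:*

Add to the key an independent variable $\Theta$, uniform on $\{0,\dots,c-1\}$. Put $\Sigma_j=\Theta+\sum_{i\le j}\ell(M_i)$. Call frame $j$ an *anchor* if $\lfloor\Sigma_j/c\rfloor>\lfloor\Sigma_{j-1}/c\rfloor$. The new message $M'_j$ is $M_j$, followed by an $n$-bit label of $X_j$ if $j$ is an anchor.

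Given $M^j$, the residue $\Sigma_{j-1}\bmod c$ is uniform. So $j$ is an anchor with conditional probability at most $\ell(M_j)/c$. Hence $R'_j\le(1+n/c)R_j$.

*Buffer Constraint:*

After step $j$, let $\tau\le j$ be the last anchor. If there is none, let $\tau=0$ and let $X_0$ be a constant. The new decoder stores
$$\tau,\qquad \Sigma_\tau\bmod c,\qquad X_\tau,\qquad S_\tau,\qquad\text{the concatenation }M_{\tau+1}\cdots M_j .$$
No anchor has occurred since $\tau$, so the concatenation has length less than $c$. There are fewer than $2^c$ such strings, which gives the stated bound on $m'$.

From these data and $K$, the decoder can parse the messages one by one and recover $S_\tau,\dots,S_j$ and $\Sigma_j\bmod c$. It can then parse $M_{j+1}$, decide whether a label follows, and update its buffer. In particular, the new messages are prefix-free as required.

*Perception and Distortion Constraints:*

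Let $\mathcal I_j=(K,\Theta,M'_1,\dots,M'_j)$. The anchor times are functions of $(\Theta,M^j)$. So the posterior of $X^j$ given $\mathcal I_j$ is proportional to
$$\prod_{i\le j}P_{X_i|X_{i-1}}(x_i|x_{i-1})\,\mu_i(M_i|x_i,S_{i-1},K)\prod_{\text{anchors }i\le j}\mathbb 1\{x_i=X_i\}.$$
Since $x_\tau$ is fixed, the factors with $i\le\tau$ cancel when we compute the marginal of $x_j$. The posterior of $X_j$ is thus a function of the buffer and the key.

The decoder samples $\hat X'_j$ from this posterior, using a fresh random variable $V_j$ that the encoder ignores. Given $(\mathcal I_j,V^{j-1})$, the variables $X_j$ and $\hat X'_j$ are independent and identically distributed, and all earlier outputs are fixed. So the code is 0-PLF-SA, and
$$D'_j=2\,\mathbb E\|X_j-\mathbb E[X_j|\mathcal I_j]\|^2\le2D_j .$$
The inequality holds because the original reconstruction is a function of $\mathcal I_j$.

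*Time Sharing:*

For general $p$, toss one coin in the key. Use the above code with probability $p$, and the random guess otherwise. Rates and distortions are averaged, and the equalities that define 0-PLF-SA are preserved under mixtures. ∎

## B Lower Bound for the Tagged Source

### B.1 Auxiliary Lemmas

The first lemma is a standard random construction, close to that of subspace designs (Guruswami and Xing, 2013).

**Lemma B.1.** *Matrices satisfying (1) exist.*

*Proof.* Choose all entries independently and uniformly. If (1) fails, then some $3b$ linearly independent vectors are annihilated by the matrices of some $2k$ distinct indices. There are at most $2^{3bR}=2^{3kb^2}$ choices of vectors and $2^{2ks}=2^{2kb^2}$ choices of indices. For each choice, the probability is $2^{-2k\cdot b\cdot3b}=2^{-6kb^2}$. The union bound gives $2^{-kb^2}<1$. ∎

The next lemma converts a small Wasserstein loss into a small total variation (TV) distance.

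**Lemma B.2.** *Suppose $\phi_j\le P$ for all $j$. Let $\tilde X_j$ be a point of $\mathcal Y$ nearest to $\hat X_j$, with ties broken by a fixed rule. Then $\mathbb E\|\hat X_j-\tilde X_j\|^2\le P$ and*
$$\mathrm{TV}\big(P_{\tilde X^{j-1}X_j},P_{\tilde X^{j-1}\tilde X_j}\big)\le16(T+1)P/\epsilon .$$

*Proof.* Couple $Y\sim\hat X^j$ and $Y'\sim(\hat X^{j-1},X_j)$ so that $\mathbb E\|Y-Y'\|^2\le P$. The last frame of $Y'$ lies in $\mathcal Y$, which proves the first claim.

By Markov's inequality, outside an event of probability $16(T+1)P/\epsilon$, we have $\|Y-Y'\|<\sqrt\epsilon/4$ and every frame of $Y$ is at distance less than $\sqrt\epsilon/4$ from $\mathcal Y$. Distinct points of $\mathcal Y$ are at least $\sqrt\epsilon$ apart by (2). So $Y$ and $Y'$ then round to the same sequence. ∎

The following lemma is the key property of PLF-SA. If the true frames keep passing tests built from earlier reconstructions, then the reconstructions must pass many of these tests too.

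**Lemma B.3.** *Let $J$ be a set of $w$ frame indices, and suppose that $\mathrm{TV}(P_{\hat X^{j-1}X_j},P_{\hat X^{j-1}\hat X_j})\le\delta$ for $j\in J$. For each $j\in J$, let $\mathcal T_j\subseteq\mathcal Y$ be determined by $\hat X^{j-1}$. Then for every integer $t\ge1$,*
$$\Pr\big(X_j\in\mathcal T_j\text{ for all }j\in J,\text{ and }\hat X_j\in\mathcal T_j\text{ for fewer than }t\text{ indices }j\in J\big)\le\frac tw+\delta .$$

*Proof.* Call the event $\mathcal G$. Let $\nu_j$ be the number of $l\in J$ with $l<j$ and $\hat X_l\in\mathcal T_l$. This is a function of $\hat X^{j-1}$. For every $j\in J$,
$$\Pr(\mathcal G)\le\Pr(X_j\in\mathcal T_j,\ \nu_j<t)\le\Pr(\hat X_j\in\mathcal T_j,\ \nu_j<t)+\delta .$$
In any outcome, at most $t$ of the events $\{\hat X_j\in\mathcal T_j,\ \nu_j<t\}$ occur. Summing over $j\in J$ gives $w\Pr(\mathcal G)\le t+w\delta$. ∎

The last lemma says that a short description cannot locate many random words.

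**Lemma B.4.** *Let $Y_1,\dots,Y_r$ be uniform on $\mathbb F_2^R$, with $Y_1,\dots,Y_r,K$ mutually independent. Let $\Gamma$ be a random string that lies in a prefix-free set depending only on $K$. Let $\mathcal L_1,\dots,\mathcal L_r\subseteq\mathbb F_2^R$ be functions of $(\Gamma,K)$, each of size at most $2^{4b}$. If $G$ is the number of $i$ with $Y_i\in\mathcal L_i$, then*
$$\mathbb E\Big(G-\frac{\ell(\Gamma)}R\Big)_+\le\frac{6r}k .$$

*Proof.* Condition on $K$. For a fixed string $x$ in the prefix-free set, let $G(x)$ be the count obtained from the lists of $x$. By independence, $\mathbb E\,2^{RG(x)}\le(1+2^{4b})^r\le2^{5br}$. Kraft's inequality gives
$$\mathbb E\,2^{RG-\ell(\Gamma)}\le\sum_x2^{-\ell(x)}\,\mathbb E\,2^{RG(x)}\le2^{5br}.$$
Since $2^{y_+}\le1+2^y$, Jensen's inequality yields $\mathbb E(RG-\ell(\Gamma))_+\le5br+1\le6br$. Divide by $R=kb$. ∎

### B.2 Proof of Theorem 4.2

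Put $\eta=(1+\lambda)/k$. Constants in $O(\cdot)$ depend only on $(U,\theta,B)$. Note that $N$ and $T$ are both of order $L_0$.

*First Step: Rounding.*

Apply Lemma B.2 with $P=\epsilon/T^3$. Rounding changes neither the buffer nor the rates. From now on, $\hat X_j$ denotes the rounded output. It satisfies the hypothesis of Lemma B.3 with $\delta=32/T^2$. Write $\hat A_j$, $\hat Q_j$ and $\hat C_{j,i}$ for the content, seed and tags of $\hat X_j$.

Let $\mathsf{Err}_u$ be the number of frames $j$ in scene $u$ with $\hat A_j\ne A_j$, and let $\mathsf{Err}=\sum_u\mathsf{Err}_u$. By (2) and the triangle inequality in $L^2$, the distortion of the original code satisfies $\sqrt{\bar D}\ge\sqrt{\mathbb E[\mathsf{Err}]/T}-\sqrt P$. Since $\mathsf{Err}\le T$, it follows that
$$\bar D\ge\mathbb E[\mathsf{Err}]/T-2\sqrt P\ge\mathbb E[\mathsf{Err}]/T-O(\eta).\tag{6}$$

*Second Step: A Low-Rate Window in Each Scene.*

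Let $h=k^{2U+1}=L_0/k$, and let $w_u=k^{2u}$ for $0\le u\le U$. For large $k$, every scene has more than $h$ frames. Split the last $h$ frames of scene $u$ into $h/w_u\ge k$ intervals of length $w_u$. The expected total message length is at most $\lambda RT$. So one of these intervals, which we call $J_u$, satisfies
$$\sum_{j\in J_u}\mathbb E[\ell(M_j)]\le\lambda RT/k .\tag{7}$$
The interval $J_u$ depends on the code but is not random.

Let $\Gamma_u$ consist of the $m$ buffer bits just before $J_u$, followed by the messages sent during $J_u$. Given $K$, such strings can be parsed sequentially and form a prefix-free set. The pair $(\Gamma_u,K)$ determines all outputs in $J_u$. By (3), $m/R\le BL_0+O(L_0/k)$. Together with (7), this gives
$$\mathbb E\big(\ell(\Gamma_u)/R-BL_0\big)_+=O(\eta L_0).\tag{8}$$

*Third Step: A Window Reveals at Most a Bufferful of Items.*

For $1\le i\le N$, let $\mathcal L_{u,i}$ be the set of $z\in\mathbb F_2^R$ with the following property: there are $2k$ indices $j\in J_u$, with pairwise distinct seeds $\hat Q_j$, for which $\hat C_{j,i}=H_{\hat Q_j}z$.

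There are at most $2^{w_u}$ sets of indices. By (1), each admits at most $2^{3b}$ solutions $z$. As $w_u\le b$, we have $|\mathcal L_{u,i}|\le2^{4b}$.

Let $G_u$ be the number of $i$ with $Z_{u,i}\in\mathcal L_{u,i}$. The items of scene $u$ are independent and uniform, and they are independent of $K$. Lemma B.4 and (8) give
$$\mathbb E(G_u-BL_0)_+=O(\eta L_0).\tag{9}$$

*Fourth Step: Without the True Seed, a Window Reveals the Displayed Items.*

Let $\mathcal F_u$ be the event that $\hat Q_j=Q_u$ for some $j\in J_u$, and let $\mathcal F_0$ be the sure event. We assign *candidates* to the items of scene $u$.

- A content $A_l$ that precedes the last $h$ frames of the scene has one candidate, $\hat A_l$.
- A chunk of $Q_{u-1}$ has $w_{u-1}$ candidates, the corresponding chunks of $\hat Q_l$ for $l\in J_{u-1}$.
- The last $h$ contents have no candidates.

Every candidate is a function of the outputs that precede $J_u$. Call item $i$ *missed* if one of its candidates equals $Z_{u,i}$, the event $\mathcal F_u$ fails, and $Z_{u,i}\notin\mathcal L_{u,i}$.

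Fix an item $i$ and one of its candidates $Y$. For $j\in J_u$, let $\mathcal T_j$ be the set of points of $\mathcal Y$ whose seed $q$ and $i$th tag $y$ satisfy
$$q\notin\{\hat Q_l:\ l\in J_u,\ l<j\}\qquad\text{and}\qquad y=H_qY .$$
This set is determined by $\hat X^{j-1}$. We make two observations.

- If $Y=Z_{u,i}$ and $\mathcal F_u$ fails, then $X_j\in\mathcal T_j$ for all $j\in J_u$. Indeed, $X_j$ has seed $Q_u$ and $i$th tag $H_{Q_u}Z_{u,i}$.
- If $\hat X_j\in\mathcal T_j$ for at least $2k$ indices $j\in J_u$, then these outputs have distinct seeds, and so $Y\in\mathcal L_{u,i}$.

Apply Lemma B.3 with $t=2k$, and take a union bound over the at most $w_{u-1}$ candidates. This gives
$$\Pr(\text{item }i\text{ is missed})\le w_{u-1}\Big(\frac{2k}{w_u}+\delta\Big)\le\frac2k+\frac{32}T .$$
So the number $\mathsf{Miss}_u$ of missed items satisfies $\mathbb E[\mathsf{Miss}_u]=O(\eta L_0)$.

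Now let $\mathcal E_u=\mathcal F_{u-1}\setminus\mathcal F_u$. On $\mathcal E_u$, every item that is a chunk has a correct candidate. Hence an item that is not in its list is one of the last $h$ contents, or a wrongly reconstructed content, or missed. That is,
$$N-G_u\le h+\mathsf{Err}_u+\mathsf{Miss}_u\qquad\text{on }\mathcal E_u .$$
Since $N-BL_0\ge\kappa L_0$, in every outcome we have
$$\kappa L_0\,\mathbb 1_{\mathcal E_u}\le\mathsf{Err}_u+h+\mathsf{Miss}_u+(G_u-BL_0)_+ .$$
Put $\pi=\sum_{u=1}^U\Pr(\mathcal E_u)$. Taking expectations, summing over $u$ and using (9), we obtain
$$\kappa L_0\,\pi\le\mathbb E[\mathsf{Err}]+O(\eta L_0).\tag{10}$$

*Fifth Step: Correct Contents and True Seeds Cost Rate.*

Apply Lemma B.4 to all $T$ contents and all $UL_0$ seed chunks, with $\Gamma$ the concatenation of all messages. The list for $A_j$ is $\{\hat A_j\}$. The list for a chunk of $Q_u$ consists of the corresponding chunks of $\hat Q_j$ for $j\in J_u$. At least $T-\mathsf{Err}+L_0\sum_u\mathbb 1_{\mathcal F_u}$ words lie in their lists.

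If $\mathcal F_u$ fails, then $\mathcal E_v$ occurs for some $v\le u$. So $\Pr(\mathcal F_u)\ge1-\pi$ for every $u$. Since $\mathbb E[\ell(\Gamma)]\le\lambda RT$, the lemma gives
$$T-\mathbb E[\mathsf{Err}]+UL_0(1-\pi)\le\lambda T+O(\eta L_0).\tag{11}$$
Eliminating $\pi$ between (10) and (11) yields
$$\Big(1+\frac U\kappa\Big)\mathbb E[\mathsf{Err}]\ge UL_0+(1-\lambda)T-O(\eta L_0).$$
Divide by $T$ and use $L_0/T=1/(1+U\theta)-O(1/k)$. Together with (6), this proves (4).

*Case of $B<1$ and $U=1$:*

Here the buffer cannot hold the seed. Apply Lemma B.4 to the $L_0$ chunks of $Q_1$, with the lists of the fifth step and the description $\Gamma_1$. On $\mathcal F_1$, all $L_0$ chunks lie in their lists. By (8),
$$(1-B)L_0\Pr(\mathcal F_1)=O(\eta L_0).$$
Hence $\pi=1-\Pr(\mathcal F_1)=1-O(\eta)$. Now (10) and (6) give $\bar D\ge\kappa/(1+\theta)-O(\eta)$, which is (5). ∎

## C Proof of Theorem 3.2

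*Upper Bounds:*

Let $B>1$, fix $0<\beta<(B-1)/2$, and put $c=\lfloor(B-1-\beta)n\rfloor$. The condition $\log(2nT)\le\alpha n$ implies $n\ge1/\alpha$ and $\log(c(T+1))\le\log B+\alpha n$. So for small enough $\alpha$, depending only on $B$ and $\beta$,
$$n+c+\lceil\log(c(T+1))\rceil\le Bn\qquad\text{and}\qquad c\ge(B-1-2\beta)n .$$
Apply Theorem 3.3 with $p=\min\{1,\lambda/(1+n/c)\}$, and let $\beta\to0$. We obtain
$$\Delta(B,\lambda)\le\Big(1-\lambda\,\frac{B-1}B\Big)_+\qquad(B>1).$$
Together with $\Delta(B,\lambda)\le1$, this gives all the upper bounds in the theorem.

*Lower Bounds:*

Suppose that $\Delta$ is attainable, with constant $\alpha$. For the tagged source, $\log(2nT)=O(\log k)\le\alpha n$ when $k$ is large. Apply Definition 3.1 to the bufferless code of Proposition 4.1. This yields a 0-PLF-SA code with
$$m\le Bn,\qquad\bar R\le\lambda R,\qquad\bar D\le2\epsilon+\Delta(1+\epsilon).$$
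Apply Theorem 4.2, and let $k\to\infty$ and $\epsilon\to0$. For every $U\ge1$ and every $\theta>0$ with $\kappa=1+\theta-B>0$, we get
$$\Delta(B,\lambda)\ge\frac\kappa{\kappa+U}\Big(1+\frac U{1+U\theta}-\lambda\Big).\tag{12}$$
For $B<1$, we also get $\Delta(B,\lambda)\ge1-B/(1+\theta)$. This argument uses only the average rate and distortion. It is unaffected if $2\epsilon$ is replaced by any constant multiple of $\epsilon$.

If $B<1$, letting $\theta\to\infty$ proves part 2.

Suppose $B\ge1$ and $\lambda<B/(B-1)$, where the right side is infinite for $B=1$. Choose $\theta>B-1$ with $1+1/\theta>\lambda$. Then choose $U$ so large that $1+U/(1+U\theta)>\lambda$. The right side of (12) is positive. Together with part 2, this proves the "only if" direction of part 1.

Finally, for $B\ge1$ and $\lambda=1$, take $U=1$ and $\theta=B-1+\sqrt B$, so that $\kappa=\sqrt B$. Then (12) becomes
$$\Delta(B,1)\ge\frac{\sqrt B}{\sqrt B+1}\cdot\frac1{B+\sqrt B}=\frac1{(1+\sqrt B)^2},$$
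which completes part 3. ∎
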